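# Network Design for Hierarchically Correlated Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *dependent maybecast* problem of Hayrapetyan, Swamy & Tardos, each terminal of an undirected graph fixes a path to a root in advance. A random set of terminals then becomes active, and we pay for the edges on their paths. The active set is generated by independent percolation on a *distribution tree*. The known approximation ratios are $2(k+1)$ for a tree with $k$ levels, and $O(\log n)$.

We give a deterministic polynomial-time algorithm whose ratio is an absolute constant, for an explicitly given distribution tree of any depth. The guarantee holds against the expected cost of an optimal Steiner tree chosen *after* the active set is known. Thus, for these distributions, committing to paths in advance loses only a constant factor. We also obtain a constant-factor approximation for the metric *a priori traveling salesman* problem with a depot, under the same distributions. The constants are large, and we do not optimize them.

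## 1 Introduction

A network must often be planned before it is known who will use it. Karger & Minkoff [16] model this by the *maybecast* problem. We are given an undirected graph $G=(V,E)$ with edge costs $c_e\ge 0$, a root $r$, and a set $\mathcal D$ of terminals. Each terminal chooses one path to $r$. If $A_e$ is the set of terminals whose paths contain $e$, the cost is $\sum_e c_e\,p(A_e)$, where $p(A)$ is the probability that some terminal of $A$ is active. They give a constant-factor approximation when the terminals are independent.

Hayrapetyan, Swamy & Tardos [13] view maybecast as a case of *information network design*, where $p$ is replaced by any monotone submodular function. Tree embeddings [7] give an $O(\log |V|)$-approximation in this generality. To model correlated demand, they introduce *dependent maybecast*. Here the terminals are the leaves of a rooted tree $\Gamma$, unrelated to $G$. Each edge $e$ of $\Gamma$ is open independently with probability $p_e$, and a terminal is active if its whole path to the root of $\Gamma$ is open. Such a tree describes demand driven by a hierarchy of common causes. They obtain a $2(k+1)$-approximation when $\Gamma$ has $k$ levels.

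This leaves the question of whether the loss must grow with the depth of the hierarchy. A second question is how much is lost by fixing the paths at all, compared with a designer who sees the active set first. For independent demands this loss is a constant [9, 13]. For arbitrary distributions it can be $\Omega(\log |V|)$ [4].

Later work treats other kinds of dependence. Barman & Chawla [2] and Barman, Chawla & Umboh [3] study coverage costs, and the latter give a 2-approximation for laminar demand sets. This does not include even independent activation. Gao, Gergatsouli, Patton & Singla [8] study online Steiner tree under Markov random fields, and obtain a ratio that grows linearly with the strength of the interactions. To our knowledge, the best ratio for dependent maybecast has remained $O(\min\{k,\log|V|\})$.

**Our Results** We answer both questions. Given $G$ and an explicit distribution tree of any depth, our algorithm finds fixed paths whose expected cost is $O(1)$ times the expected cost of an optimal Steiner tree on the active terminals and the root (Theorem 3.1). The algorithm is deterministic and runs in polynomial time. It uses exact probabilities computed from $\Gamma$; we make no claim for access by sampling alone.

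The paths come from a single routing tree, so they also yield a master tour. In Section 4 we deduce a constant-factor approximation for the metric a priori TSP with a depot under tree-based distributions. Constant factors were known for independent customers [22, 9, 5] and for some restricted lists of scenarios [23]. For arbitrary distributions, the loss against the expected optimal tour is $\Theta(\log |V|)$ [20, 10].

The analysis in [13] pays once for each level of $\Gamma$. We organize the solution by distance scale instead, and must avoid paying once for each scale. The reason this is possible is geometric. At most locations and scales, a finite set with a short spanning tree looks like a single curve passing straight through. The exceptional locations have total size at most a constant times the length of the tree. If a set looks like such a curve and we add a point away from it, the new set does not.

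Percolation lets us graft a branch of one random outcome onto another without making the result much less likely. So wherever the geometry of the active set is uncertain, exceptional locations appear, and they pay for the uncertainty. Where the geometry is predictable, we build one Steiner tree that serves many scales at once. Grafting is essential here. If each node activated exactly one random child, the Imase–Waxman example [14] would give a loss growing with the depth.

Several ingredients have precedents. Gathering demand until its cost drops by a large factor follows [16] and Guha, Meyerson & Munagala [11]. Our hubs are chosen as in Mettu & Plaxton [19]. Lemmas 3.1 and 3.2 are elementary relatives of the flatness estimates for rectifiable curves of Jones [15] and David & Schul [6]. We use Lyons' comparison of percolation with electrical networks [17]. Lemma 3.3 is a form of the Carleson embedding on trees [1], proved by Maz'ya's truncation argument [18].

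## 2 The Dependent Maybecast Problem

Let $d$ be the shortest-path metric of $G$. We contract points at distance zero and rescale so that distinct points are at distance at least 1. Several terminals may share a point. Terminals that are located at $r$ or are never active can be ignored. We write $B(x,s)$ for a closed ball, and also for the set of terminals in it. A *scale* is an integer power of 2.

Let $X$ consist of $r$ and the active terminals. Fix a minimum spanning tree (MST) for each possible $X$, let $\mathrm{mst}(X)$ be its length, and put
$$\Psi=\mathrm E[\mathrm{mst}(X)].$$
Then $\Psi$ is at most twice the expected cost of an optimal Steiner tree on $X$, so $\Psi\le 2\cdot OPT$. We will find a solution of cost $O(\Psi)$. Constants hidden in $O(\cdot)$ never depend on the instance.

**The distribution tree.** A node $\nu$ of $\Gamma$ is *on* if all edges above it are open. Let $q_\nu$ be the probability of this, and let $\mathcal D_\nu$ be the set of terminals below $\nu$. A node counts as its own ancestor, and $\mu\wedge\nu$ is the lowest common ancestor. We may assume that:

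- every node has at most two children, and if it has two, both edges to them have probability 1;
- every edge has probability at least $0.99$;
- $p(\mathcal D)<1/2$.

For the last property, add an edge of probability $1/3$ above the root. This divides both $\Psi$ and the cost of every solution by 3. The first two properties follow by inserting edges of probability 1 and by subdividing. The new tree has size polynomial in the input length.

Let $X^\nu$ be the set obtained in place of $X$ when the edges above $\nu$ are forced open. It has the law of $X$ conditioned on $\nu$ being on. Let $\phi_\nu(A)$ be the probability that $X^\nu$ contains a terminal of $A$. Both $p(A)$ and $\phi_\nu(A)$ can be computed by recursion on $\Gamma$.

The value $\phi_\nu(A)$ does not decrease as $\nu$ moves down, and equals 1 at the terminals of $A$. The *front* of $A$ is the set of highest nodes with $\phi_\nu(A)\ge 1/2$. It is an antichain. By our assumptions on $\Gamma$, its nodes satisfy $\phi_\nu(A)\le 0.51$.

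LEMMA 2.1. *Let $N$ be an antichain with $\phi_\nu(A)\le 0.51$ for all $\nu\in N$. Then for every node $\tau$,*
$$\text{(a)}\ \ \sum_{\nu\in N}p(A\cap\mathcal D_\nu)\le 3p(A),\qquad \text{(b)}\ \ \sum_{\nu\in N}\frac{p(A\cap\mathcal D_\nu)}{q_{\nu\wedge\tau}}\le 6 .$$

*Proof.* Given that $\nu$ is on, the parts of $X$ inside and outside $\mathcal D_\nu$ are independent. So with probability at least $0.49\,p(A\cap\mathcal D_\nu)$, the set $X\cap A$ is nonempty and contained in $\mathcal D_\nu$. These events are disjoint, which gives (a).

For (b), replace $\tau$ by its lowest ancestor with $\phi_\tau(A)\le0.51$. This changes no $\nu\wedge\tau$. At most one $\nu\in N$ is an ancestor of $\tau$, and its term is at most 1. Every other term is the probability that $X^\tau$ meets $A\cap\mathcal D_\nu$. Given this event, $X^\tau$ has the law of $X^\tau\cup X^\nu$ outside $\mathcal D_\nu$. By Harris' correlation inequality [12], this union misses $A$ with probability at least $0.49^2$. Disjointness now bounds the sum of these terms by $0.49^{-2}<5$. ∎

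**2.1 The Algorithm** There are two phases. The first goes from large scales to small and opens *stations*, each of which builds a tree through the places where it expects demand. The second goes from small scales to large and routes *bundles* of terminals, using a station whenever one is available.

**Sites and stations.** A *site* is a triple $(x,s,\nu)$, where $x\in V$, $s\ge 1/64$ is a scale, $d(x,r)>128s$, and $\nu$ is in the front of $B(x,128s)$. Some sites will be opened as stations. For a station $o=(x_o,s_o,\nu_o)$, let
$$U_o=B(x_o,14s_o)\cap\mathcal D_{\nu_o},\qquad w_o=p(U_o).$$
Only terminals of $U_o$ will use $o$. A ball $B$ is *heavy* for $o$ if $p(B\cap\mathcal D_{\nu_o})\ge w_o/2$. A point $y\in B(x_o,3s_o)$ is a *candidate* if $B(y,s_o)$ is heavy. In that case $t(y)\ge0$ is the least radius of a heavy ball around $y$.

Scan the candidates in order of increasing $t(y)$, and make $y$ a *hub* if no earlier hub is within distance $4t(y)$. Distinct hubs $y,y'$ are then more than $4\max\{t(y),t(y')\}$ apart. The *backbone* of $o$ is an MST on its hubs, of length $\ell_o$, joined to $x_o$ by one edge of length at most $3s_o$. If there are no hubs, it is the single point $x_o$.

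The *resolution* of $o$ at a point $z$ is
$$\rho_o(z)=\min\Big\{d(z,x_o)+s_o,\ \min_{y\text{ candidate}}\big(d(z,y)+t(y)\big)\Big\}.$$
The following facts are immediate from the definitions.

- **(R1)** $\rho_o$ is 1-Lipschitz, and $d(z,x_o)-3s_o\le\rho_o(z)\le d(z,x_o)+s_o$. Every $z$ is within $4\rho_o(z)$ of a backbone vertex.
- **(R2)** If $\rho_o(z)<s_o$, then $B(z,\rho_o(z))$ is heavy, and some hub $y$ has $t(y)\le\rho_o(z)$ and $d(z,y)\le4\rho_o(z)$.
- **(R3)** If $z\in B(x_o,3s_o)$ and $\rho_o(z)>0$, then $B(z,\rho_o(z)/4)$ is not heavy.

Station $o$ *covers* a site $(x,s,\nu)$ if $s\le s_o$, $\nu_o$ is an ancestor of $\nu$, and $\rho_o(x)\le10s$. In particular, a station covers itself.

**Opening stations.** Consider the sites in order of decreasing scale, and within a scale in order of increasing depth of their nodes. Open $(x,s,\nu)$ unless one of the following holds:

- it is covered by a station already opened;
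- it is *faint*: $\phi_\nu(B(x,2s))<1/10$;
- it is *crowded*: at least $10^7$ stations already opened have scale $s$, a point in $B(x,1000s)$, and a node that is an ancestor of $\nu$.

At the end of this phase, every uncovered site is faint or crowded.

**Routing bundles.** A *bundle* $a$ consists of a point $x_a$, a scale $s_a$, a node $\nu_a$, and a nonempty set $T_a$ of terminals that have been routed to $x_a$. We require that
$$T_a\subseteq B(x_a,s_a)\cap\mathcal D_{\nu_a}\qquad\text{and}\qquad \phi_{\nu_a}(B(x_a,s_a))\ge1/2 .$$
Its weight is $w_a=p(T_a)$. To *split* a set $T\subseteq B(x,s)$ at $(x,s)$ is to form the bundles $T\cap\mathcal D_\nu$, for $\nu$ in the front of $B(x,s)$. By Lemma 2.1(a), their total weight is at most $3p(T)$.

Suppose that $s\ge1/64$, $d(x,r)>128s$ and $\phi_\nu(B(x,s))\ge1/2$. Then $\nu$ has a unique ancestor $\mu$ in the front of $B(x,128s)$. We call $(x,s,\mu)$ the *site above* $(x,s,\nu)$.

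Initially, for each point $x$, split the terminals located at $x$ at $(x,1/64)$. Then, for $s=1/64,1/32,\dots$, process the bundles of scale $s$ as follows.

- **A1.** Send each bundle with $d(x_a,r)\le128s$ to $r$.
- **A2.** If the site above a remaining bundle is covered, choose a station $o$ that covers it. Send the bundle to the nearest backbone vertex of $o$, and along the backbone to $x_o$. Afterwards, for each station $o$ of scale $s$, all terminals that have been sent to $o$ form one bundle with point $x_o$, scale $128s$ and node $\nu_o$.
- **A3.** While some set $S$ of remaining bundles has its points in a ball $B(x,2^{14}s)$ and satisfies $p(\bigcup_{a\in S}T_a)<2^{-18}\sum_{a\in S}w_a$, send these bundles to $x$ and split their union at $(x,2^{15}s)$.
- **A4.** Call the remaining bundles *idle*, and replace each by a copy of scale $2s$.

By (R1), the terminals sent to $o$ lie in $U_o$. So the bundle formed at $o$ is valid and has weight at most $w_o$.

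The split in A3 never divides an old bundle $a\in S$. Indeed, $B(x_a,s)\subseteq B(x,2^{15}s)$, so $\nu_a$ has an ancestor in the new front. Hence the terminals, bundles and backbone vertices form a *routing tree* rooted at $r$, whose vertices are placed at points of $V$.

The *cost* of the routing tree is the sum, over its edges, of the length of the edge times the probability that a terminal below it is active. We replace each tree edge by a shortest path in $G$ and remove cycles from each terminal's walk. Since $p$ is monotone and subadditive, the resulting paths cost no more than the routing tree.

There are polynomially many sites and relevant scales, and at most $|\mathcal D|$ bundles at any time. Step A3 is implemented by submodular function minimization [21], once for each possible center. So the algorithm runs in polynomial time.

## 3 Analysis

Section 3.1 identifies points of $X$ whose total size, summed over all scales, is $O(\Psi)$. Section 3.2 shows that bundles that cannot be merged can be charged to such points. In Section 3.3 we use these tools to bound the cost of the idle bundles (Lemma 3.7), the scales of the stations (Lemma 3.8), and their backbones (Lemma 3.9). All other costs decrease geometrically.

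**3.1 Sparse Families** A set is *$s$-separated* if its pairwise distances are at least $s$. Let $n_s(A)$ be the largest size of an $s$-separated subset of $A$. A *family* assigns a subset $A_s=A_s(X)$ of $X$ to each possible $X$ and each scale $s$. It is *sparse* if
$$\mathrm E\Big[\sum_s s\,n_s(A_s)\Big]=O(\Psi).$$

**Skeletons.** Fix $X$. A *skeleton of precision $\eta$* is a collection of nonempty subsets of $X$, called its members, such that:

- the intersection graph of the members is connected;
- each member has diameter at most $\eta$, or is an edge of the MST;
- each point of $X$ is within distance $\eta$ of some member.

The *length* of a collection of members is the sum of their diameters. Let $\Phi(\eta)$ be the least length of a skeleton of precision $\eta$. Then $\Phi$ is non-increasing and $0\le\Phi\le\mathrm{mst}(X)$. Put $\gamma=2^{-18}$. For every constant $\Lambda\ge1$, telescoping gives
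$$\sum_s\big(\Phi(\gamma s)-\Phi(\Lambda s)\big)=O(\mathrm{mst}(X)).\tag{3.1}$$

Fix an optimal skeleton $\mathcal K_s(X)$ of precision $\gamma s$. Call an MST edge *$s$-long* if it is longer than $\gamma s$. The number $\lambda_s$ of such edges satisfies $\sum_s s\lambda_s=O(\mathrm{mst}(X))$.

We will often use the following consequence of connectivity. If a skeleton has a point in $B(z,a)$ and a point outside $B(z,b)$, then its members meeting $B(z,b)$ have length at least $b-a$.

LEMMA 3.1. *For every constant $\Lambda\ge1$ and all sets $A_s\subseteq X$,*
$$\sum_s s\cdot\max\{0,\ n_s(A_s)-48\Lambda\, n_{\Lambda s}(A_s)\}=O(\mathrm{mst}(X)).$$

*Proof.* Let $P$ be a largest $s$-separated subset of $A_s$. Using a maximal $\Lambda s$-separated subset of $P$, partition $P$ into at most $n_{\Lambda s}(A_s)$ cells of diameter at most $2\Lambda s$. Call a cell *large* if it has at least $48\Lambda$ points. It suffices to bound the number $m_s$ of points in large cells.

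Call $z\in P$ *blocked* if $B(z,s/3)$ contains an endpoint of an $s$-long edge. At most $2\lambda_s$ points are blocked. If $z$ is unblocked and lies in a large cell, the members of $\mathcal K_s$ meeting $B(z,s/3)$ each have diameter at most $\gamma s$, and together have length at least $s/4$. Different points $z$ give different members.

Take a large cell with $m$ points, at least half of them unblocked. Replace the members just described, for all its unblocked points, by their union. The union has diameter at most $3\Lambda s$, so we save at least $ms/8-3\Lambda s\ge ms/16$. Doing this in all such cells gives a skeleton of precision $3\Lambda s$. Hence
$$s\,m_s\le 4s\lambda_s+16\big(\Phi(\gamma s)-\Phi(3\Lambda s)\big),$$
and (3.1) completes the proof. ∎

COROLLARY 3.1. *The following hold for every constant $\Lambda\ge1$.*

*(a) The definition of sparse is unchanged if $n_s$ is replaced by $n_{\Lambda s}$ or by $n_{s/\Lambda}$.*

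*(b) Sparsity is preserved by taking the union of two families, by replacing $A_s$ with $A_{2s}$ or $A_{s/2}$, and by adding to $A_s$ all points of $X$ within distance $\Lambda s$ of it.*

*(c) These families are sparse: the endpoints of $s$-long edges; the points $z$ with $s\le d(z,r)\le\Lambda s$; and the points $z$ with $n_s(X\cap B(z,\Lambda s))\ge145\Lambda$.*

*Proof.* Part (a) is Lemma 3.1, after re-indexing the scales if necessary. Part (b) follows from (a); for the last operation, the enlarged set has $n_{3\Lambda s}$ at most $n_s(A_s)$.

The first family in (c) has at most $2\lambda_s$ points. The second has $n_{3\Lambda s}\le1$, and is empty for $s>\mathrm{mst}(X)$. For the third, take a largest $4\Lambda s$-separated set of such points, say $k_s$ of them. Let $A_s$ consist of the points of $X$ within $\Lambda s$ of these. Then $n_s(A_s)\ge145\Lambda k_s$ and $n_{3\Lambda s}(A_s)\le k_s$. Lemma 3.1, applied with $3\Lambda$, gives $\sum_s sk_s=O(\mathrm{mst}(X))$. Now use (a). ∎

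The next lemma says that adding a new point to a set leaves a trace in one of the two sets.

LEMMA 3.2. *There is a sparse family $\mathrm{Bad}$ with the following property. Let $X\subseteq Y$ both contain $r$. Let $y\in Y$ and $x\in X$ satisfy $s\le d(y,X)=d(y,x)<2s$, where $s$ is a scale. Then $x\in\mathrm{Bad}_s(X)$ or $y\in\mathrm{Bad}_s(Y)$.*

*Proof.* We measure distances in units of $s$. Put $\epsilon=2^{-5}$ and $\sigma=2^{-9}$. A point $z\in X$ belongs to $\mathrm{Bad}_s(X)$ if

- **(B1)** $1\le d(z,r)\le10$, or $B(z,10)$ contains an endpoint of an $s$-long edge.

A point with $d(z,r)>10$ that fails (B1) belongs to $\mathrm{Bad}_s(X)$ if either of the following holds:

- **(B2)** for some $u\in[\epsilon,4]$, the shell $\{v\in X:|d(z,v)-u|\le\gamma\}$ is empty or has diameter at most $\epsilon/2$;
- **(B3)** some members of $\mathcal K_s(X)$, all contained in $B(z,7)$, have length exceeding the diameter of their union by at least $1/4$.

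*Sparsity.* The points of type (B1) form a sparse family by Corollary 3.1. At a point of type (B3), replacing the given members by their union saves at least $1/4$.

At a point $z$ of type (B2), the members meeting $B(z,u)$ each have diameter at most $\gamma$. They have length at least $u-\gamma$, since the skeleton passes near $r$. Replace all of them by one set, the union of those that also meet the complement of $B(z,u)$. This set lies in the shell. The skeleton stays connected, and we save at least $\epsilon/2-\gamma$.

For a 20-separated set of points of either type, these changes can be made simultaneously. They leave a skeleton of precision 16. Sparsity follows from (3.1) and Corollary 3.1(a).

*The stated property.* Suppose that neither $x$ nor $y$ is bad. Since $d(y,r)\ge1$, we get $d(y,r)>10$. Thus $d(x,r)>8$, and so $d(x,r)>10$. We show that $y$ satisfies (B3) in $Y$.

Let $\mathcal K'$ consist of the members of $\mathcal K_s(Y)$ contained in $B(x,4+\epsilon)$. Every member meeting this ball has diameter at most $\gamma$, as $y$ fails (B1). Choose a maximal system of disjoint connected subcollections of $\mathcal K'$, each of length between $\sigma$ and $\sigma+\gamma$. Each connected component of the leftover members has length less than $\sigma$.

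If such a component meets $B(x,4+2\gamma)$, then by connectivity it intersects another member. That member lies in $\mathcal K'$, and hence in a chosen subcollection. Add the component to this subcollection. We obtain disjoint connected *blocks*, each of length at least $\sigma$ and of diameter at most $4\sigma$. Every point of $X\cap B(x,4+\gamma)$ is within $\gamma$ of a block.

Consider the blocks that come within $\gamma$ of $X$. The distances from $x$ to the points of a block lie in an interval no longer than the block's length. Extend this interval by $2\gamma$ on each side.

Since $x$ fails (B2), for every $u\in[\epsilon,4]$ the shell of $X$ contains two points more than $8\sigma$ apart. These are near different blocks, so $u$ lies in two of the extended intervals. The blocks under consideration therefore have length at least
$$\frac{2(4-\epsilon)}{1+4\gamma/\sigma}>7.87 .$$

These blocks lie within $4\sigma+\gamma$ of $X$, so they miss $B(y,1/2)$. The members meeting $B(y,1/2)$ belong to $\mathcal K'$ and add length at least $1/2-\gamma$. So $\mathcal K'$ has length more than $8.36$. Its union lies in $B(y,7)$ and has diameter at most $8+2\epsilon<8.07$. Thus $y$ satisfies (B3), a contradiction. ∎

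**3.2 Spread Loads** A *load* is a finite collection of elements $a$, each with a point $x_a\in V$, a node $\nu_a$ and a weight $w_a>0$. A load is *$s$-spread* if every subcollection $S$ whose points lie in a ball of radius $2^{14}s$ satisfies
$$w(S)\le2^{18}\Pr[\nu_a\text{ is on for some }a\in S].\tag{3.2}$$
By step A3, the idle bundles of scale $s$ form an $s$-spread load. We write $S(\nu)$ for the weight of the elements of $S$ whose nodes lie in the subtree of $\nu$.

Let $\omega_\nu=1/q_\nu-1/q_{\mathrm{parent}(\nu)}$, with $\omega=1$ at the root of $\Gamma$. Then $1/q_\nu$ is the sum of $\omega_\mu$ over the ancestors $\mu$ of $\nu$. View $\omega_\nu$ as the resistance of the edge above $\nu$, with the root joined to ground by resistance 1. Lyons [17] proved that the probability that some node of a set $F$ is on is at most twice the effective conductance between $F$ and ground. By the Dirichlet principle, if $g\ge0$ and $\sum_{\mu\text{ ancestor of }\nu}\omega_\mu g(\mu)\ge1$ for all $\nu\in F$, then
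$$\Pr[\text{some node of }F\text{ is on}]\le2\sum_\mu\omega_\mu\, g(\mu)^2.\tag{3.3}$$

LEMMA 3.3. *Suppose that every subcollection of a load $H$ satisfies (3.2). Then for every $S\subseteq H$,*
$$\sum_\nu\omega_\nu\, S(\nu)^{3/2}H(\nu)^{1/2}=O(w(S)).$$

*Proof.* Put $K=2^{18}$. Let $f(\nu)$ be the sum of $\omega_\mu H(\mu)$ over the ancestors $\mu$ of $\nu$, and let
$$J=\sum_\nu\omega_\nu H(\nu)^2=\sum_{a\in H}w_af(\nu_a).$$
For each integer $j$, define $g_j$ by letting $\omega_\mu g_j(\mu)$ be the length of
$$[f(\mu)-\omega_\mu H(\mu),\,f(\mu)]\cap[2^j,2^{j+1}],$$
with $g_j(\mu)=0$ if $\omega_\mu=0$. Then $\sum_jg_j(\mu)\le H(\mu)$.

By (3.2), and by (3.3) applied to $2^{-j}g_j$, the elements with $f(\nu_a)\ge2^{j+1}$ weigh at most $2K4^{-j}\sum_\mu\omega_\mu g_j(\mu)^2$. Multiplying by $4^{j+2}$ and summing gives $\sum_aw_af(\nu_a)^2\le32KJ$. By Cauchy–Schwarz, $J\le32K\,w(H)$.

Applying this to the elements below a node $\tau$, we see that the sum of $\omega_\nu H(\nu)^2$ over the subtree of $\tau$ is at most $32K\,H(\tau)$. Use this at the highest nodes $\tau$ with $S(\tau)\ge2^{-j}H(\tau)$. The sum of $\omega_\nu H(\nu)^2$ over all nodes with this property is then at most $32K2^jw(S)$.

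So the nodes with $2^{-j}\le S(\nu)/H(\nu)<2^{1-j}$ contribute $O(2^{-j/2}w(S))$ to the sum in the lemma. Now sum over $j\ge0$. ∎

The balls in (3.2) may overlap heavily in a general metric. The next lemma shows that nearby pairs are nevertheless under control.

LEMMA 3.4. *Let $\varrho=2^{12}s$. Every $s$-spread load satisfies*
$$\sum_{a,b:\ d(x_a,x_b)\le\varrho}\frac{w_aw_b}{q_{\nu_a\wedge\nu_b}}=O\Big(\sum_aw_a\Big).$$

*Proof.* Let $N_j(a)$ be the set of elements within distance $j\varrho$ of $x_a$, and let $m_j(a,\nu)$ be its weight below $\nu$. The left side is the total mass of the triples $(\nu,a,b)$ with $a,b$ below $\nu$ and $b\in N_1(a)$, where a triple has mass $\omega_\nu w_aw_b$. For $a$ below $\nu$, say that $(\nu,a)$ has *class* $\kappa\in\{1,2,4,\dots\}$ if
$$\kappa\le m_2(a,\nu)/m_1(a,\nu)<2\kappa .$$

For each $\kappa$ separately, we form disjoint groups by visiting the nodes of $\Gamma$ from the top down. At $\nu$, suppose that some $(\nu,a)$ has class $\kappa$, and that the ungrouped elements of $N_1(a)$ below $\nu$ weigh more than $m_1(a,\nu)/4$. Make them a group $S$. Let $F_S$ be the part of $N_2(a)$ below $\nu$, and let $H_S=N_4(a)$. Repeat while possible. Note that $S\subseteq F_S\subseteq H_S$ and $w(F_S)\le8\kappa\,w(S)$. Lemma 3.3 applies to $H_S$.

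By symmetry, the triples with $m_1(b,\nu)\le m_1(a,\nu)$ carry at least half of the mass. Discard those for which $b$ is still ungrouped after $\nu$ is visited, in the run for the class of $(\nu,a)$. This discards at most a quarter of the total mass. So it suffices to bound the triples that remain.

Consider a remaining triple of class $\kappa$, with $b$ in the group $S$. Then $a\in F_S$ and $N_2(a)\subseteq H_S$, so
$$m_1(b,\nu)\le m_1(a,\nu)\le H_S(\nu)/\kappa .$$
For fixed $\kappa$, $\nu$ and $b$, the possible elements $a$ thus weigh at most $\min\{F_S(\nu),H_S(\nu)/\kappa\}$. Bound this minimum by the geometric mean, and use $uv^{1/2}\le\kappa^{1/3}u^{3/2}+\kappa^{-2/3}v^{3/2}$. The mass associated with $S$ is at most
$$\kappa^{-1/2}\sum_\nu\omega_\nu\Big(\kappa^{1/3}S(\nu)^{3/2}+\kappa^{-2/3}F_S(\nu)^{3/2}\Big)H_S(\nu)^{1/2}=O\big(\kappa^{-1/6}w(S)\big),$$
by Lemma 3.3. The groups of one class are disjoint, and $\sum_\kappa\kappa^{-1/6}$ converges. ∎

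LEMMA 3.5. *Let $A$ be a sparse family, and for each scale $s$ let $L_s$ be an $s$-spread load. Suppose that for each $a\in L_s$ there is an ancestor $\mu_a$ of $\nu_a$ such that $A_s(X^{\mu_a})$ meets $B(x_a,2^{10}s)$ with probability at least $1/20$. Then $\sum_s s\,w(L_s)=O(\Psi)$.*

*Proof.* Fix $s$. The load remains spread when each $\nu_a$ is replaced by $\mu_a$. Let $Z_a$ be the sum of $w_b/q_{\mu_b}$ over the elements $b$ such that $\mu_b$ is on and $d(x_a,x_b)\le2^{12}s$. Lemma 3.4 says that
$$\sum_aw_a\,\mathrm E[Z_a\mid\mu_a\text{ on}]=O(w(L_s)).$$

Call $a$ *good* if $\mu_a$ is on, $A_s(X)$ meets $B(x_a,2^{10}s)$, and $Z_a\le C$. Choose the constant $C$ large enough. By two applications of Markov's inequality, elements carrying half of the weight have $\Pr[a\text{ good}\mid\mu_a\text{ on}]\ge1/40$. Hence
$$w(L_s)\le80\,\mathrm E\Big[\sum_{a\text{ good}}w_a/q_{\mu_a}\Big].$$

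Each good element is within $2^{11}s$ of a point of a maximal $s$-separated subset of $A_s(X)$. The good elements near one such point are within $2^{12}s$ of each other, so they contribute at most $C$ in total. Thus $w(L_s)\le80C\,\mathrm E[n_s(A_s)]$. ∎

**3.3 The Cost of the Solution** We first show that few stations on one root-to-leaf path of $\Gamma$ are relevant at the same place and scale. For a point $z$ and a real $s>0$, say that $o$ *sees* $(z,s)$ if $\rho_o(z)\le20s$ and $s\le20s_o$.

LEMMA 3.6. *(a) If $o$ was opened before $o'$, and one of $\nu_o,\nu_{o'}$ is an ancestor of the other, then $\rho_o(x_{o'})>10s_{o'}$.*

*(b) For any $(z,s)$, only $O(1)$ stations that see $(z,s)$ have their nodes on a given root-to-leaf path.*

*(c) Fix a terminal $z$ and $s>0$. Consider the stations with $z\in B(x_o,3s_o)$ for which either $\rho_o(z)\le s<s_o$ or $s_o=s$. The sum of $w_o/q_{\nu_o\wedge z}$ over these stations is $O(1)$.*

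*Proof.* (a) Suppose that $\rho_o(x_{o'})\le10s_{o'}$. If $s_o=s_{o'}$, the order of the sites shows that $\nu_o$ is an ancestor of $\nu_{o'}$. If $s_o>s_{o'}$, then (R1) gives $B(x_{o'},128s_{o'})\subseteq B(x_o,128s_o)$, and the definition of the front gives the same conclusion. So $o$ covered $o'$, a contradiction.

(b) Let $o$ be the first of these stations to be opened, and let $o'$ be another. By (R1), $d(z,x_{o'})\le20s+3s_{o'}$. By (a), $10s_{o'}<40s+3s_{o'}$. Hence $s/20\le s_{o'}<6s$, which leaves $O(1)$ scales. Also $d(z,x_{o'})\le403s_{o'}$. There are at most $10^7$ such stations of each scale, since the last one opened was not crowded.

(c) These stations all see $(z,s)$. By (b), they can be partitioned into $O(1)$ classes, each with pairwise incomparable nodes. Let $A=B(z,17s)$. Then $A\subseteq B(x_o,128s_o)$, so $\phi_{\nu_o}(A)\le0.51$. Moreover $w_o\le2p(A\cap\mathcal D_{\nu_o})$, by (R2) if $s<s_o$, and because $U_o\subseteq A$ if $s=s_o$. Apply Lemma 2.1(b) to each class. ∎

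**Bounding the cost at uncovered sites.** The following lemma applies in particular to the idle bundles.

LEMMA 3.7. *For each scale $s\ge1/64$, let $L_s$ be an $s$-spread load. Suppose that each $a\in L_s$ has $d(x_a,r)>128s$ and $\phi_{\nu_a}(B(x_a,s))\ge1/2$, and that the site above $(x_a,s,\nu_a)$ is uncovered. Then $\sum_s s\,w(L_s)=O(\Psi)$.*

*Proof.* Let $A_s$ be the union of the sets $\mathrm{Bad}_{s'}$ for $s\le s'\le128s$, together with the third family of Corollary 3.1(c) for $\Lambda=2004$. This family is sparse. We verify the hypothesis of Lemma 3.5. Write $x=x_a$ and $\nu=\nu_a$, and let $(x,s,\mu)$ be the site above.

Suppose that the site is faint. By Harris' inequality, with probability at least $1/4$, the set $X^\mu$ meets $B(x,128s)$ and $X^\nu$ contains a point $y\in B(x,s)$. With probability at least $1/4-1/10$, this happens and $X^\mu$ also misses $B(x,2s)$. In that case $s<d(y,X^\mu)\le129s$.

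Since $X^\mu\subseteq X^\nu$, Lemma 3.2 then gives a point of $A_s(X^\mu)$ or $A_s(X^\nu)$ in $B(x,130s)$. One of these two alternatives has probability at least $3/40$. We take $\mu_a=\mu$ or $\mu_a=\nu$ accordingly.

Suppose that the site is crowded, and take $10^7$ stations that show this. By Lemma 3.6(a) and (R1), their points are more than $9s$ apart. None of them is faint, so $X^\mu$ meets each ball $B(x_o,2s)$ with probability at least $1/10$. With probability at least $1/20$, it meets at least $10^7/20>145\cdot2004$ of these balls. Then $A_s(X^\mu)$ has a point in $B(x,1002s)$. ∎

**Bounding the scales of the stations.** Let $\mathcal E_o$ be the event that $X$ meets $U_o$ and has no terminal in $B(x_o,128s_o)\setminus\mathcal D_{\nu_o}$. By independence, there is a number $\pi_o\ge0.49$ such that
$$\Pr[\mathcal E_o\text{ holds and }X\text{ meets }A]=\pi_o\,p(A)\qquad\text{for all }A\subseteq U_o.\tag{3.4}$$

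LEMMA 3.8. $\sum_ow_os_o=O(\Psi)$.

*Proof.* Fix a station $o$ with $w_o>0$, and write $x=x_o$ and $\nu=\nu_o$. The *branches* of $o$ are $\nu$ and the siblings of the ancestors of $\nu$. The sets $\mathcal D_c$, for $c$ a branch, partition $\mathcal D$. A node that has a sibling is on exactly when its parent is. So every branch $c$ is on whenever $\nu$ is, satisfies $\phi_c(B(x,128s_o))\le0.51$, and has $q_c=q_{\nu\wedge z}$ for all $z\in\mathcal D_c$.

Let $\xi_c$ be the set of terminals of $\mathcal D_c$ joined to $c$ by open edges. These sets are independent, and their union is $X^\nu\setminus\{r\}$. Since $o$ is not faint,
$$\frac1{10}\le\sum_c\Pr[\xi_c\text{ meets }B(x,2s_o)]\le\ln\frac1{0.49}<1.\tag{3.5}$$

Let $\xi$ be a set of terminals meeting $B(x,2s_o)$. Call a radius $u\in(2s_o,3s_o)$ *shaded* if $|d(x,z)-u|<\rho_o(z)$ for some $z\in\xi\cap B(x,3s_o)$. Call $\xi$ *thick* if the shaded radii have measure at least $s_o/2$, and *thin* otherwise. By (3.5), every station falls under one of two cases.

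*Case 1: $\sum_c\Pr[\xi_c\text{ is thin}]\ge1/20$.* We charge these stations to MST edges.

Consider the event that $c$ is on, $\xi_c$ is thin, and $X$ misses $B(x,3s_o)\setminus\mathcal D_c$. Its probability is at least $0.49\,q_c\Pr[\xi_c\text{ is thin}]$. When it holds, follow the MST from a terminal in $B(x,2s_o)$ to $r$.

Each unshaded radius $u$ is crossed by an edge $(z,z')$ with $d(x,z)\le u<d(x,z')$. Here $z\in\xi_c$, so $d(z,z')\ge u-d(x,z)\ge\rho_o(z)$. One edge accounts for radii of measure at most $\min\{d(z,z'),s_o\}$. Therefore
$$w_os_o=O(1)\cdot\mathrm E\Big[\sum_{(z,z')}\frac{w_o}{q_{\nu_o\wedge z}}\min\{d(z,z'),s_o\}\Big],$$
where the sum is over oriented MST edges with $z\in B(x_o,3s_o)$ and $\rho_o(z)\le d(z,z')$.

Now sum over the stations, and consider an oriented edge of length $s>0$. By Lemma 3.6(c), the stations with $s_o>s$ charge it $O(s)$ in total. For each scale $s'\le s$, the stations of that scale charge it $O(s')$. So the edge is charged $O(s)$, and the total for this case is $O(\Psi)$.

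*Case 2: $\sum_c\Pr[\xi_c\text{ is thick}]\ge1/20$.* We charge these stations to bad points.

For a branch $c$, sample a second copy of the edge states below $c$, independently of $X$. Let $\xi$ be the set of terminals joined to $c$ in this copy. Suppose that $\xi$ is thick and that $\mathcal E_o$ holds.

Call $z\in\xi\cap B(x,3s_o)$ *exposed* if $d(z,X)\ge\rho_o(z)/4>0$. By (R3) and (3.4), each such $z$ with $\rho_o(z)>0$ is exposed with probability at least $1/2$, given $\xi$ and $\mathcal E_o$. For exposed $z$, let $s(z)$ be the scale with $s(z)\le d(z,X)<2s(z)$. Since $X$ meets $U_o$,
$$\rho_o(z)<8s(z)\qquad\text{and}\qquad s(z)\le17s_o.\tag{3.6}$$

Consider the intervals of radius $8s(z)$ around $d(x,z)$, for exposed $z$. They cover each shaded radius with probability at least $1/2$, so their union has expected measure at least $s_o/4$. Choosing greedily by length, we find disjoint intervals among them whose total length is at least a third of this measure. Let $Z$ be the corresponding set of exposed points. Two points of $Z$ with the same scale $s$ are at least $16s$ apart, and
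$$w_os_o=O(1)\cdot\sum_c\mathrm E\Big[\mathbf 1[\mathcal E_o,\ \xi\text{ thick}]\sum_{z\in Z}s(z)\Big].\tag{3.7}$$

Fix $z\in Z$ and write $s=s(z)$. Let $v$ be a point of $X$ nearest to $z$. Let $e(z)$ be the highest edge above $z$ that is closed in the outcome defining $X$. This edge lies below $c$, because $c$ is on.

We now *graft*: replace the states of $e(z)$ and all edges below it by their states in the second copy. This gives an outcome $Y$ with $X\cup\{z\}\subseteq Y$, in which all new terminals lie below $e(z)$. By Lemma 3.2, either $v\in\mathrm{Bad}_s(X)$ or $z\in\mathrm{Bad}_s(Y)$.

For every possible set $X$, fix a maximal $s$-separated subset $P_s(X)$ of $\mathrm{Bad}_s(X)$. We bound the two kinds of terms in (3.7) separately, summed over all stations.

*Terms with $v\in\mathrm{Bad}_s(X)$.* Charge $s$ to a point $y\in P_s(X)$ with $d(y,v)<s$. Then $d(y,z)<3s$, so for fixed $o,c,\xi,X$ and $s$, different points $z$ charge different points $y$.

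By (3.6), $o$ sees $(y,s)$ and $y\in B(x,128s_o)$. Since $\mathcal E_o$ holds, $\nu_o$ is an ancestor of $y$. By Lemma 3.6(b), only $O(1)$ stations can charge $y$ at scale $s$. By the upper bound in (3.5), for fixed $X$ each of them charges at most $s$, in expectation over $\xi$ and summed over its branches. The total is $O(\mathrm E[\sum_ss|P_s(X)|])=O(\Psi)$.

*Terms with $z\in\mathrm{Bad}_s(Y)$.* Charge $s$ to a point $y\in P_s(Y)$ with $d(y,z)<s$. Then $y\notin X$, so $y$ lies below $e(z)$. As before, different points $z$ of the same scale charge different points $y$, and $o$ sees $(y,s)$.

We claim that $o$ belongs to a set $\mathcal O(Y,y,s)$ of $O(1)$ stations determined by $Y$, $y$ and $s$. Let $y'$ be a terminal of $Y\cap B(y,3s)$ for which $y\wedge y'$ is highest, with ties broken in a fixed way. By Lemma 3.6(b), it suffices to show that $\nu$ is an ancestor of $y$ or of $y'$.

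If $c=\nu$, then $\nu$ is an ancestor of $y$. Otherwise, note that $B(y,3s)\subseteq B(x,71s_o)$ by (3.6). So $Y\cap B(y,3s)$ is contained in $\mathcal D_\nu\cup\mathcal D_c$, and it contains $v\in\mathcal D_\nu$. Since $y\in\mathcal D_c$, this forces $y'\in\mathcal D_\nu$. The claim follows.

Now fix $o$, $c$ and an edge $e$ below $c$, with upper end $e^+$ and lower end $e^-$. Define
$$F_{o,e}(Y)=\sum_s s\cdot\big|\{y\in P_s(Y)\cap\mathcal D_{e^-}:\ o\in\mathcal O(Y,y,s)\}\big| .$$
All points $z$ with $e(z)=e$ produce the same $Y$, and together they charge at most $F_{o,e}(Y)$. They charge nothing unless $e$ is closed in the first outcome and the path from $c$ to $e^-$ is open in the second copy. This event has probability $(1-p_e)q_{e^-}/q_c$.

Given this event, $Y$ has the law of $X$ conditioned on $e$ being open. Indeed, the states of its other edges are independent of the event. So the expected charge is at most
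$$\frac{(1-p_e)q_{e^-}}{q_c}\cdot\frac{\mathrm E[F_{o,e}(X)]}{p_e}=\frac{q_{e^+}-q_{e^-}}{q_c}\,\mathrm E[F_{o,e}(X)].$$

For fixed $o$ and $y$, only the branch $c$ containing $y$ contributes. The coefficients $(q_{e^+}-q_{e^-})/q_c$ along the path from $c$ to $y$ sum to at most 1. Summing over $o$, $c$ and $e$, the total is again $O(\mathrm E[\sum_ss|P_s(X)|])=O(\Psi)$. ∎

**Bounding the cost of the backbones.** Near the hubs of a backbone, an active terminal is likely to reveal a long MST edge, an uncovered site, or a smaller station. We have bounded all three.

LEMMA 3.9. $\sum_ow_o\ell_o=O(\Psi)$.

*Proof.* We start with two sparse families. Let $\mathrm{Top}_s(X)$ be the union of the sets $X\cap U_o$ over the stations of scale $s$. Then $\mathrm E[n_{29s}(\mathrm{Top}_s)]\le\sum_{o:s_o=s}w_o$. So $\mathrm{Top}$ is sparse, by Lemma 3.8 and Corollary 3.1(a).

Let $\mathrm{Unc}_s(X)$ be the set of active terminals $z$ for which the site above $(z,s,z)$ is defined and uncovered. Here $z$ serves both as a point and as a leaf of $\Gamma$. Choose a largest $2^{16}s$-separated subset of $\mathrm{Unc}_s(X)$, and give each terminal a weight equal to its probability of being chosen. A ball of radius $2^{14}s$ contains at most one chosen terminal, so this load is $s$-spread. By Lemma 3.7, $\mathrm{Unc}$ is sparse.

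Let $W_s$ consist of the endpoints of $s$-long edges, the set $\mathrm{Unc}_{s/64}$, and the sets $\mathrm{Top}_{s'}$ for $s/64\le s'\le s$. Then $W$ is sparse.

Fix a station $o$. For a scale $s\le s_o$, an *$s$-cluster* is a component of the graph that joins hubs at distance at most $4s$. There are fewer hub MST edges longer than $4s$ than there are $s$-clusters, and none is longer than $6s_o$. So
$$\ell_o\le8\sum_{s\le s_o}s\cdot(\text{number of }s\text{-clusters}).$$
A hub with $t(y)>s$ forms an $s$-cluster by itself, and the scales with this property sum to at most $2t(y)$. Hence $\ell_o$ is at most a constant times the sum of the scales of the following *items*:

1. each $s$-cluster all of whose hubs have $t(y)\le s$, at scale $s$;
2. each hub with $t(y)>0$, at the scale $s$ with $s/2<t(y)\le s$.

For each item, take one of its hubs $y$. By (3.4), with probability at least $0.24\,w_o$, the event $\mathcal E_o$ holds and $X$ meets $B(y,t(y))$. In this case we choose an active terminal $z$ as the *witness* of the item.

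For an item of type 2, let $z$ be an active terminal in $B(y,t(y))$. Then $\rho_o(z)\ge t(y)/2>s/4$. Otherwise, (R2) would give a different hub within $3t(y)$ of $y$.

For an item of type 1, follow the MST of $X$ from $B(y,t(y))$ to $r$. Let $(z,z')$ be the first edge that leaves the set of points within $3s/2$ of the cluster. If $z$ is within $s$ of the cluster, this edge is $s$-long. Otherwise all hubs are more than $s$ away from $z$, and (R2) gives $\rho_o(z)\ge s/4$.

Every witness satisfies $z\in B(x_o,5s_o)\cap\mathcal D_{\nu_o}$ and $\rho_o(z)\le3s$. Witnesses of different items with the same station, type and scale are more than $s$ apart.

We claim that every witness lies in $W_s$. This is clear when the edge above is $s$-long. In the other cases $\rho_o(z)\ge s/4$. Also $s\ge1$ in these cases, since either $t(y)$ or the distance from $z$ to the cluster is a positive distance of size at most $3s/2$. So the site above $(z,s/64,z)$ is defined. If it is uncovered, we are done.

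Otherwise it is covered by a station $o'$. Then $s_{o'}\ge s/64$, $z\in U_{o'}$, and $\rho_{o'}(z)\le10s/64<s/4$. In particular $o'\ne o$, and both $\nu_o$ and $\nu_{o'}$ are ancestors of $z$. Since $\rho_{o'}(x_o)\le s/4+5s_o\le10s_o$, Lemma 3.6(a) shows that $o$ was opened first. The same lemma and (R1) now give
$$10s_{o'}<\rho_o(x_{o'})\le3s+s/4+3s_{o'} .$$
So $s_{o'}\le s$, and $z\in\mathrm{Top}_{s_{o'}}\subseteq W_s$, as claimed.

Fix a maximal $s/2$-separated subset of $W_s$. Let each witness charge $s$ to a point $v$ of this subset at distance less than $s/2$. A station charges $v$ at most twice at scale $s$. If it does, it sees $(v,s)$, and $\mathcal E_o$ implies that its node is an ancestor of $v$. By Lemma 3.6(b), $v$ is charged $O(s)$ in total.

The expected total charge is therefore $O(\Psi)$. It is also at least a constant times $\sum_ow_o\ell_o$. ∎

THEOREM 3.1. *Given an undirected graph with nonnegative edge costs and an explicit distribution tree of any depth, the above deterministic algorithm computes in polynomial time a routing tree, and hence fixed paths, of cost $O(\Psi)$. The constant is absolute. The expected cost is thus within a constant factor of the expected cost of an optimal Steiner tree on the active terminals and the root. In particular, this is an $O(1)$-approximation algorithm for dependent maybecast.*

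*Proof.* Let $\Sigma$ be the sum of $w_as_a$ over all bundles ever formed. The edge above a bundle $a$ in the routing tree has length at most $2^{14}s_a$. The backbone of $o$ is used only by terminals of $U_o$. So the cost is at most
$$2^{14}\Sigma+\sum_ow_o(\ell_o+3s_o).$$
The second term is $O(\Psi)$ by Lemmas 3.8 and 3.9.

The initial bundles contribute at most $\Psi$ to $\Sigma$, because $\mathrm{mst}(X)$ is at least the number of occupied points other than $r$. The bundles formed in A2 contribute at most $128\sum_ow_os_o=O(\Psi)$. Those formed in A4 contribute twice as much as the idle bundles, which is $O(\Psi)$ by Lemma 3.7.

Each merge in A3 creates bundles that contribute at most $3\cdot2^{-18}\cdot2^{15}=3/8$ times as much as the bundles it consumes. Hence $\Sigma\le O(\Psi)+\frac38\Sigma$, and so $\Sigma=O(\Psi)$. ∎

## 4 Other Problems

**The a priori traveling salesman problem.** We are given a metric, a depot $r$ that is always visited, and a distribution over sets of customers. We must fix an order of all the customers. The active ones are then visited in this order, starting and ending at $r$. The goal is to minimize the expected length of the tour.

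THEOREM 4.1. *If the active customers are generated by an explicitly given distribution tree, of any depth, one can compute in deterministic polynomial time an order whose expected tour length is $O(1)$ times the expected length of an optimal tour of the active customers and the depot.*

*Proof.* Order the customers by a depth-first traversal of the routing tree of Theorem 3.1. By the triangle inequality, the tour of $X$ is at most twice as long as the subtree that joins $X$ to $r$. The expected length of this subtree is the cost of the routing tree, which is $O(\Psi)$. Every tour of $X$ has length at least $\mathrm{mst}(X)$. ∎

**Online Steiner tree.** Suppose that the active set is drawn from a known distribution tree, and an adversary then chooses the order in which its terminals arrive. We buy the fixed path of each terminal on arrival. The total cost does not depend on the order. By Theorem 3.1, its expectation is $O(1)$ times the expected offline optimum.

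**Maybecast with facilities.** Suppose that each terminal may fix a path to any facility $i$, and that we pay $f_i$ whenever some active terminal uses $i$. Add a new root, joined to each facility $i$ by an edge of cost $f_i$. For an explicitly given distribution tree, Theorem 3.1 then gives fixed paths and facility assignments whose expected cost is within a constant factor of the best solution chosen after the active set is known.

## References

[1] N. Arcozzi, R. Rochberg, and E. Sawyer. Carleson measures for analytic Besov spaces. *Rev. Mat. Iberoamericana*, 18(2):443–510, 2002.

[2] S. Barman and S. Chawla. Traffic-redundancy aware network design. In *Proceedings of 23rd SODA*, 2012.

[3] S. Barman, S. Chawla, and S. Umboh. Network design with coverage costs. In *Proceedings of APPROX*, 2014.

[4] A. Bhalgat, D. Chakrabarty, and S. Khanna. Optimal lower bounds for universal and differentially private Steiner trees and TSPs. In *Proceedings of APPROX*, 2011.

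[5] J. Blauth, M. Neuwohner, L. Puhlmann, and J. Vygen. Improved guarantees for the a priori TSP. In *Proceedings of 34th ISAAC*, 2023.

[6] G. C. David and R. Schul. A sharp necessary condition for rectifiable curves in metric spaces. arXiv:1902.04030, 2019.

[7] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. In *Proceedings of 35th STOC*, pages 448–455, 2003.

[8] Z. Gao, E. Gergatsouli, K. Patton, and S. Singla. Online combinatorial optimization with graphical dependencies. arXiv:2507.16031, 2025.

[9] N. Garg, A. Gupta, S. Leonardi, and P. Sankowski. Stochastic analyses for online combinatorial optimization problems. In *Proceedings of 19th SODA*, 2008.

[10] I. Gorodezky, R. D. Kleinberg, D. B. Shmoys, and G. Spencer. Improved lower bounds for the universal and a priori TSP. In *Proceedings of APPROX*, 2010.

[11] S. Guha, A. Meyerson, and K. Munagala. A constant factor approximation for the single sink edge installation problem. *SIAM J. Computing*, 38(6):2426–2442, 2009.

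[12] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56:13–20, 1960.

[13] A. Hayrapetyan, C. Swamy, and É. Tardos. Network design for information networks. In *Proceedings of 16th SODA*, 2005.

[14] M. Imase and B. M. Waxman. Dynamic Steiner tree problem. *SIAM J. Discrete Math.*, 4(3):369–384, 1991.

[15] P. W. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.*, 102:1–15, 1990.

[16] D. R. Karger and M. Minkoff. Building Steiner trees with incomplete global knowledge. In *Proceedings of 41st FOCS*, pages 613–623, 2000.

[17] R. Lyons. Random walks, capacity and percolation on trees. *Ann. Probab.*, 20(4):2043–2088, 1992.

[18] V. G. Maz'ya. *Sobolev Spaces*. Springer, 1985.

[19] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Computing*, 32(3):816–832, 2003.

[20] F. Schalekamp and D. B. Shmoys. Algorithms for the universal and a priori TSP. *Oper. Res. Lett.*, 36(1):1–3, 2008.

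[21] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combin. Theory Ser. B*, 80(2):346–355, 2000.

[22] D. B. Shmoys and K. Talwar. A constant approximation algorithm for the a priori traveling salesman problem. In *Proceedings of 13th IPCO*, 2008.

[23] M. van Ee, L. van Iersel, T. Janssen, and R. Sitters. A priori TSP in the scenario model. *Discrete Applied Mathematics*, 250:331–341, 2018.
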